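# Zeroth-Order Distributed Optimization under Adversarial Asynchrony: Tight Bounds for One Query per Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of agents that minimize a smooth nonconvex black-box cost. Each agent controls one block of the decision vector, sends no messages, and queries the cost once per activation. An adaptive adversary chooses the order of activations, and an outside agent may interfere in any way that does not raise the cost. For Lipschitz costs, we give a method whose mean squared gradient at the active block is $O(T^{-2/3})$ after $T$ activations, for any number of agents. We prove a matching lower bound for all algorithms, using scalar blocks, order $T$ agents and the outside agent. Two queries per activation achieve $O(1/T)$, so the second query is worth a factor $T^{1/3}$ in this model. This loss disappears when a tolerance $\epsilon$ is fixed in advance. With blocks of dimension at most $\bar n$, a second method has, in expectation, only $O(\bar n\epsilon^{-2})$ activations at which the active block has gradient norm at least $\epsilon$. This is optimal in the worst case over team sizes and schedules. In contrast, anonymous rules whose first step is monotone in the observed value, including residual feedback, incur $\Omega(\epsilon^{-3})$ such activations in the worst case. These last two lower bounds need no outside agent. Neither of our methods stores a past value: both respond periodically to the current one.

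## I. INTRODUCTION

In many networked systems, each agent controls part of a joint decision and can measure only the resulting common cost. Gradients are unavailable, the other decisions are hidden, and the agents act at unrelated times. An agent that sees the cost change must then work out whether its own probe or somebody else's update was responsible.

Zeroth-order methods estimate a derivative along a random direction $u_k$ by
$$\frac{f(x_k+\mu u_k)-B_k}{\mu}\,u_k, \tag{1}$$
and they differ mainly in the baseline $B_k$. The one-point method of [2] takes $B_k=0$ and has large variance. The two-point method of [3] spends a second query on $B_k=f(x_k)$. Residual feedback [4] reuses the previous query, and [5] filters past queries. For a single decision maker, the residual direct-search method of [6] reaches the two-point complexity $O(n\epsilon^{-2})$ in dimension $n$.

Shen, Zhang, Nivison, Bell and Zavlanos [1] brought residual feedback to asynchronous teams. In their model, one randomly drawn agent makes one query and one update at each step. They obtain the rate $O(\bar n^3T^{-1/3})$ for the mean squared gradient. Their analysis controls the age of the stored baseline through independent activations with probabilities at least $p_{\min}$. Other asynchronous zeroth-order methods evaluate both points of a finite difference at the same base point [7], [8], exchange messages [9], or treat games [10].

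Asynchronous gradient methods have long been studied without a probabilistic model of the schedule [11]. We ask what one query per activation can achieve in that generality. A stored baseline may now be arbitrarily old, and an agent may act only once in its life.

Let $f$ be $L_1$-smooth with initial gap at most $\Delta$. We allow an adaptive scheduler, and also an outside agent about which we know only that it never raises the cost. Progress is measured by the gradient in the active block, since nothing can be guaranteed for a block that is never activated. We prove two sets of results.

1. **The mean squared gradient.** Suppose that $f$ is also $L_0$-Lipschitz and $L_0^2\le L_1\Delta\le TL_0^2$. We achieve $O(\bar n(L_0L_1\Delta/T)^{2/3})$ for every team size and schedule (Theorem 2). For scalar blocks, no algorithm has a better worst-case order, even with unlimited memory, a global clock and shared randomness (Theorem 3). This lower bound uses the outside agent and $\lfloor T/2\rfloor$ team members. Two queries within one activation give $O(\bar nL_1\Delta/T)$.

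2. **A prescribed tolerance.** Given $\epsilon$, we achieve an expected total of $O(1+\bar nL_1\Delta/\epsilon^2)$ activations with block gradient norm at least $\epsilon$, over an infinite run (Theorem 1). For $L_1\Delta\ge2\epsilon^2$, this is optimal in the worst case over team sizes and schedules (Theorem 4). Anonymous rules with a monotone first step, such as (1), incur $\Omega((L_1\Delta/\epsilon^2)^{3/2})$ such activations on some large team when $\epsilon$ is small (Theorem 5).

Our methods replace the numerator of (1) by a periodic function of the observed value. A window of cost values repeats with period $h$, and an agent moves only when its probe falls in a window. The windows act as a ratchet that makes $\lfloor f/h\rfloor$ a supermartingale, whichever agent is activated. A second, longer period makes the progress grow with the squared gradient.

Several ingredients have precedents. Periodic functions of the cost appear in bounded extremum seeking [12] and in methods based on non-commutative maps [13], where descent comes from a prescribed sequence of steps. Directed motion caused by state-dependent diffusion is the Büttiker–Landauer ratchet effect [14], [15]. Modular reduction is a classical defense against additive interference in communications [16]. To our knowledge, guarantees independent of the schedule and the team size, and the corresponding lower bounds, are new for the one-query model.

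Section II defines the model. Section III presents the two algorithms and their analysis, Section IV proves the lower bounds, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

The agents seek to minimize $f(x)$, where $x=(y,x^1,\dots,x^N)$. Agent $i$ controls $x^i\in\mathbb R^{n_i}$, with $n_i\le\bar n$. The block $y$ belongs to an outside agent, and the team is *closed* if this block is absent. We write $\nabla_if$ for the gradient in $x^i$ and $\{v\}=v-\lfloor v\rfloor$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** The gradient of $f$ is $L_1$-Lipschitz, and the initial point satisfies $f(x_{\rm in})-\inf f\le\Delta$.

**Assumption 2.** We have $\|\nabla f\|\le L_0$ everywhere.

Assumption 2 is needed only for the mean squared gradient.

**Definition 1 (Adversarial Asynchrony Model).** Step $k=0,1,\dots$ has three parts.

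1. The outside agent may change $y$, provided that the cost does not increase. The resulting point is $x_k$.
2. The scheduler selects an agent $i_k$.
3. Agent $i_k$ chooses a probe in its own block and observes $f$ at that probe, with the other blocks held at their values in $x_k$. It then assigns any new value to its block.

The scheduler and the outside agent know $f$ and the entire past, but not future random draws. As in [1], one activation is not interrupted by another.

An algorithm may know the parameters of the problem and $f(x_{\rm in})$. Unless stated otherwise, it may also use local memory, agent indices, the time $k$ and shared randomness. Our algorithms use only parameters and fresh private randomness. We study
$$R_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla_{i_k}f(x_k)\|^2,\qquad M_\epsilon=\#\{k\ge0:\|\nabla_{i_k}f(x_k)\|\ge\epsilon\}.$$

**Lemma 1.** If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $a\in\mathbb R^d$, then
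$$\mathbb E\langle a,u\rangle^2=\frac{\|a\|^2}{d},\qquad \mathbb P\Big(|\langle a,u\rangle|\ge\frac{\|a\|}{2\sqrt d}\Big)\ge\frac3{16}.$$

*Proof.* The identity follows from symmetry. The fourth moment is $3\|a\|^4/(d(d+2))$, so the Paley–Zygmund inequality gives the second claim. ∎

**Remark 1 (Two queries).** Suppose that an agent may make two queries in one activation. Let $d$ be the derivative along a uniform unit direction $u$ in its block, and let $\hat d$ be the forward difference with radius $\mu$. Then $|\hat d-d|\le L_1\mu/2$, and the step $-\hat du/L_1$ changes $f$ by at most $-d^2/(2L_1)+L_1\mu^2/8$. Summing gives
$$R_T\le 2\bar nL_1\Delta/T+\bar nL_1^2\mu^2/4$$
for every scheduler and outside agent. Since $\mu$ can be arbitrarily small, the two-query benchmark is $O(\bar nL_1\Delta/T)$.

## III. ALGORITHM DESIGN AND ANALYSIS

Define the periodic function
$$q(v)=\begin{cases}+1,&\{v\}\in[0.1,0.2),\\-1,&\{v\}\in[0.2,0.3),\\0,&\text{otherwise.}\end{cases}$$

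> **Algorithm 1: Ratchet Feedback**
>
> **Require:** step size $\alpha$ and period $h$. When activated at $x$, an agent does the following, with independent draws.
>
> 1. Draw $u$ uniformly from the unit sphere of its block and $\xi$ uniformly from $[0,1]$.
> 2. With probability $199/200$ set $\theta=0$. Otherwise draw $\theta$ with density $2(1-\theta)$ on $[0,1]$.
> 3. Query $v=f(x+\alpha\theta u/100)/h$.
> 4. Update $x\leftarrow x-\alpha\,\xi\,q(v)\,u$.

A probe that enters a window from below meets $q=+1$ first, and the agent steps backward. A probe that enters from above meets $q=-1$ first, and the agent steps forward. Both steps go downhill, and short probes are more likely than long ones. This reasoning fails if the current value is already in a window. In that case the choice $\theta=0$ produces a symmetric step, which tends to lower $\lfloor f/h\rfloor$ because each window lies just above an integer.

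We allow $v$ to carry an additive error $e$ with $|e|\le1/20$, fixed before the agent makes its draws. This includes independent measurement noise bounded by $h/20$.

To analyze one activation, write $u=\sigma w$, where $\langle\nabla f(x),w\rangle\ge0$ and $\sigma$ is an independent fair sign. Condition on $x$, the active agent, $w$ and $e$, and put
$$\varphi(s)=f(x+\alpha sw)/h,\qquad b=\varphi(0),\qquad g=\varphi'(0)\ge0,\qquad \ell=L_1\alpha^2/h.$$
Then $\varphi'$ is $\ell$-Lipschitz. With $t=\sigma\theta$ and $\psi(t)=\varphi(t/100)$, the agent observes $v=\psi(t)+e$ and takes the step $s=-\sigma\xi q(v)$. Define
$$X=\lfloor\varphi(s)\rfloor-\lfloor b\rfloor,\qquad \bar m=\mathbb P(q(v)\ne0),\qquad m=\mathbb P(q(v)\ne0\mid\theta>0).$$
Note that $\bar m\ge m/200$. Finally, let $W_\pm=\{z:q(z+e)=\pm1\}$ and $W=W_+\cup W_-$. Then
$$W_-=W_++0.1,\qquad W\subset\mathbb Z+[0.05,0.35).$$

**Lemma 2.** Suppose that $\ell\le1/20$.

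(a) If $g<3/5$ and $\bar m>0$, then $\{b\}\le0.36$, and every step with $|s|\le1$ has $X\le0$.

(b) If $g\ge3/5$, then $\mathbb EX\le-\bar m/100$.

(c) If $g\ge100$, then $\mathbb EX\le-1/5000$.

In particular, $\mathbb EX\le0$ for every $g$.

*Proof.* Put $r=g/100$. For $|s|,|t|\le1$, smoothness gives
$$|\varphi(s)-b-gs|\le1/40,\qquad|\psi(t)-b-rt|\le10^{-5}. \tag{2}$$
Under the hypotheses of (a), the value $b$ is within $0.007$ of $W$, so $\{b\}\le0.36$. Since $0.36+3/5+1/40<1$, part (a) follows.

Now let $g\ge3/5$. The derivative $\psi'$ is $5\cdot10^{-6}$-Lipschitz and $r\ge0.006$. Hence, on $[-1,1]$,
$$0.999r\le\psi'\le1.001r,\qquad \log\psi'\text{ is }10^{-3}\text{-Lipschitz}. \tag{3}$$
Given $\theta>0$, the variable $t$ has density $1-|t|$. Therefore $z=\psi(t)$ has a density $\pi$ with $\pi(\psi(t))=(1-|t|)/\psi'(t)$. Let $p_\uparrow$ and $p_\downarrow$ be the conditional probabilities of $s>0$ and $s<0$, so that $p_\uparrow+p_\downarrow=m$. By (2),
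$$\mathbb E[X\mid\theta>0]\le\frac g2(p_\uparrow-p_\downarrow)+1.025\,m. \tag{4}$$

We compare $p_\uparrow$ with $p_\downarrow$. An upward step occurs when $z>b$ and $z\in W_-$, or when $z<b$ and $z\in W_+$. If such a $z$ satisfies $|z-b|>0.1$, shift it by $0.1$ toward $b$. The resulting value $z^\circ$ produces a downward step, and the map $z\mapsto z^\circ$ is injective and preserves length. By (3), the two corresponding probes are a distance $\tau\ge0.1/(1.001r)$ apart, and
$$\frac{\pi(z)}{\pi(z^\circ)}\le(1-\tau)\exp(\tau/1000)\le\exp(-9/g). \tag{5}$$
An upward step with $|z-b|\le0.1$ is possible only if $b\in W$. There are three cases.

*Case 1: $b\in W$.* By (3) and (5), $p_\uparrow-p_\downarrow\le0.2/(0.999r)\le21/g$. Thus (4) is at most $12$. Given $\theta=0$, the step is uniform on $[-1,1]$, and (2) gives $X\le\lfloor2/5+gs\rfloor$. By Lemma 4 in the Appendix, its mean is at most $-1/14$. Consequently
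$$\mathbb EX\le-\frac{199}{200}\cdot\frac1{14}+\frac{12}{200}\le-\frac1{100}.$$

*Case 2: $b\notin W$ and $g\ge9$.* There is no move when $\theta=0$, so $\bar m=m/200$. By (5), $p_\downarrow-p_\uparrow\ge m\tanh(4.5/g)$. The function $\frac g2\tanh(4.5/g)$ is increasing and exceeds $2.07$ at $g=9$. Hence (4) is at most $-m$, and $\mathbb EX\le-\bar m$.

*Case 3: $b\notin W$ and $3/5\le g<9$.* Now $|z-b|<0.1$, so every move is downward. It satisfies
$$\varphi(-\xi)\le b-(g-1/20)\xi\le b.$$
We claim that a move with $\xi\ge3/4$ has $X\le-1$. For $g\ge4$, the value drops by more than $1$. For $g<4$, a move requires $\{b\}\le0.391$, and the value drops by at least $0.55\cdot\frac34>0.391$. Hence $\mathbb EX\le-\bar m/4$.

This proves (b). For (c), let $r\ge1$. The interval $\psi([-0.6,0.6])$ has length at least $1.198r$, so it contains at least $0.599r$ disjoint intervals of unit length. Each meets $W$ in measure $1/5$, and $\pi\ge0.4/(1.001r)$ on them. Thus $m\ge1/25$, and Cases 1 and 2 give (c). ∎

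**Theorem 1.** Let Assumption 1 hold and fix $\epsilon>0$. Run Algorithm 1 with
$$\alpha=\frac{\epsilon}{4000\sqrt{\bar n}\,L_1},\qquad h=20L_1\alpha^2.$$
For every $N$, every scheduler and every outside agent in Definition 1,
$$\mathbb EM_\epsilon\le3\cdot10^4\Big(1+\frac\Delta h\Big)\le C\Big(1+\frac{\bar nL_1\Delta}{\epsilon^2}\Big).$$
In particular, $M_\epsilon$ is finite almost surely.

*Proof.* Here $\ell=1/20$ and $g=|\langle\nabla f(x),u\rangle|/(20L_1\alpha)$. If $\|\nabla_{i_k}f(x_k)\|\ge\epsilon$, Lemma 1 shows that $g\ge100$ with probability at least $3/16$. The outside agent cannot increase $V_k=\lfloor f(x_k)/h\rfloor$. Lemma 2 therefore gives
$$\mathbb E[V_{k+1}-V_k\mid\text{past},x_k,i_k]\le-\frac{3}{80000}\,\mathbf 1\{\|\nabla_{i_k}f(x_k)\|\ge\epsilon\}.$$
Sum over $k<T$, use $V_0-V_T\le1+\Delta/h$, and let $T\to\infty$. ∎

Theorem 1 guarantees the same progress for all gradients above the tolerance. To control $R_T$, we need more progress from larger gradients. We add two rare kinds of steps, modulated on a longer scale $H$ by
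$$S(\gamma)=\max(\cos\gamma,0),\qquad\Psi(\gamma)=\int_0^\gamma\Big(S(z)^2-\frac14\Big)dz.$$
The mean of $S^2$ over a period is $1/4$, so $\Psi$ is periodic. Moreover, $|\Psi|\le1$, and $S$, $\Psi$ and $\Psi'$ are $1$-Lipschitz.

> **Algorithm 2: Two-Scale Ratchet Feedback**
>
> **Require:** $\alpha$, $h$, $H$, $A\ge1$ and $\rho\le1/4$. When activated, an agent chooses one of three types of step.
>
> - *Basic*, with probability $1-2\rho$: execute Algorithm 1.
> - *Long*, with probability $\rho$: draw $u$ and $\xi$ as before, draw $\theta$ with density $2(1-\theta)$, and query $v$ as before. If $q(v)\ne0$, then with probability $S(v/H)$ update $x\leftarrow x+\alpha A\xi\varsigma u$, where $\varsigma$ is an independent fair sign.
> - *Tilted*, with probability $\rho$: query as for a long step. If $q(v)\ne0$, update $x\leftarrow x+\alpha\xi\varsigma u$, where $\varsigma\in\{-1,1\}$ has conditional mean $\Psi(v/H)$.

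The analysis uses the potential $U(\lfloor f/h\rfloor)$, where
$$U(z)=z+\delta H\cos(z/H),\qquad\delta=\frac1{100A^2}.$$
Tilted steps descend where $\Psi'<0$. Elsewhere $U$ is concave, and the long symmetric steps lower it. We keep the notation of Lemma 2, with $s$ now denoting the step of Algorithm 2.

**Lemma 3.** There are absolute constants $\rho,A,H_0,c$ with the following property. If $\ell\le1/(20A^2)$ and $H\ge H_0(1+g)$, then $Y=U(\lfloor\varphi(s)\rfloor)-U(\lfloor b\rfloor)$ satisfies
$$\mathbb EY\le-c\,\frac{g^2}{H}\,\mathbf 1\{g\ge100\}.$$

*Proof.* We choose $\rho$, then $A$, then $H_0$. The constants in $O(\cdot)$ do not depend on these choices. Subscripts $\mathrm B,\mathrm L,\mathrm T$ denote conditioning on the type of step.

Put $\kappa=\lfloor b\rfloor$ and $\gamma=\kappa/H$. Since $|s|\le A$, every step satisfies $|\varphi(s)-b-gs|\le1/40$, and hence $|X-gs|\le2$. Also $|U'-1|\le\delta\le1/100$. Taylor's formula gives
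$$Y\le U'(\kappa)X+\frac{\delta X^2}{H},\qquad Y=U'(\kappa)X-\frac{\delta\cos\gamma}{2H}X^2+O\Big(\frac{\delta|X|^3}{H^2}\Big). \tag{6}$$

*Case 1: $g<3/5$.* If $\bar m=0$, no move occurs. Otherwise, Lemma 2(a) shows that basic and tilted steps have $X\le0$, so $Y\le0$. A long move is uniform on $[-A,A]$ and has $X\le\lfloor2/5+gs\rfloor$. By Lemma 4, either $X\le0$ always, or the mean of $X$ given a long move is at most $-1/14$. In the latter case, (6) bounds the mean of $Y$ by $-1/28+(A+2)^2/H$. This is negative for large $H_0$.

*Case 2: $3/5\le g<100$.* For large $H_0$, Lemma 2(b) and (6) give
$$\mathbb E_{\mathrm B}Y\le-\frac{\bar m}{200}+\frac{102^2\bar m}{H}\le-\frac{m}{80000}.$$
Long moves are symmetric, so $\mathbb E_{\mathrm L}X\le2m$. Thus $\mathbb E_{\mathrm L}Y\le3m+(100A+2)^2m/H\le4m$ for large $H_0$. Tilted moves have $|X|\le102$, so $\mathbb E_{\mathrm T}Y\le153m$. Altogether,
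$$\mathbb EY\le m\Big(-\frac1{160000}+157\rho\Big)\le0$$
for small $\rho$.

*Case 3: $g\ge100$.* Lemma 2(c) and (6) give
$$\mathbb E_{\mathrm B}Y\le-10^{-4}+O(\delta g^2/H). \tag{7}$$
For the other two types, $t$ has density $1-|t|$. Put $I=\mathbf 1_W(\psi(t))$. Lemma 5 in the Appendix yields
$$\mathbb EI=\tfrac15+O(1/g),\qquad\mathbb E[\sigma I]=O(1/g),\qquad\mathbb E[|t|I]=\tfrac1{15}+O(1/g). \tag{8}$$
By (2), we also have $|v-\kappa-gt/100|\le2$.

For tilted steps, this implies
$$\Psi(v/H)=\Psi(\gamma)+\Psi'(\gamma)\frac{gt}{100H}+O\Big(\frac1H+\frac{g^2}{H^2}\Big).$$
Since $\mathbb E_{\mathrm T}s=\frac12\mathbb E[\sigma I\Psi(v/H)]$ and $g\le H$, (8) gives
$$\mathbb E_{\mathrm T}X=\frac{\Psi'(\gamma)g^2}{3000H}+O\Big(1+\frac{g^3}{H^2}\Big).$$
Using $|X|=O(g)$ in (6), we obtain
$$\mathbb E_{\mathrm T}Y\le\frac{\Psi'(\gamma)g^2}{3000H}+O\Big(1+\frac{\delta g^2}{H}+\frac{g^3}{H^2}\Big). \tag{9}$$

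For long steps, (8) shows that a move has probability $S(\gamma)/5+O(1/g+g/H)$. Given a move, $X$ has mean $O(1)$ and second moment $A^2g^2/3+O(Ag)$. Substitute these into the second formula in (6). Since $\delta A^2=1/100$ and $S(\gamma)\cos\gamma=S(\gamma)^2$,
$$\mathbb E_{\mathrm L}Y\le-\frac{S(\gamma)^2g^2}{3000H}+O\Big(1+\frac{Ag^3}{H^2}\Big). \tag{10}$$

The identity $\Psi'-S^2=-1/4$ removes $\gamma$ from the sum of (9) and (10). Together with (7), it gives
$$\mathbb EY\le-\frac1{20000}+C\rho+\frac{g^2}{H}\Big(-\frac{\rho}{12000}+C\delta+\frac{CA}{H_0}\Big).$$
Choose $\rho$ so that Case 2 holds and $C\rho\le1/20000$. Choose $A$ so that $C\delta\le\rho/48000$. Finally, choose $H_0$ so that Cases 1 and 2 hold and $CA/H_0\le\rho/48000$. The claim follows with $c=\rho/24000$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, with $L_0^2\le L_1\Delta\le TL_0^2$. Run Algorithm 2 with the constants of Lemma 3 and
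$$\lambda=\Big(\frac{L_0L_1\Delta}{T}\Big)^{1/3},\qquad\alpha=\frac{\lambda}{20A^2L_1},\qquad h=\lambda\alpha,\qquad H=H_0\Big(1+\frac{L_0}\lambda\Big).$$
For every $N$, every scheduler and every outside agent in Definition 1,
$$R_T\le C\,\bar n\Big(\frac{L_0L_1\Delta}{T}\Big)^{2/3}.$$

*Proof.* We have $\ell=1/(20A^2)$ and $g=|\langle\nabla f(x),u\rangle|/\lambda\le L_0/\lambda$. Lemma 3 therefore applies at every step and gives $g^2\le10^4-(H/c)\,\mathbb EY$.

The outside agent cannot increase $U(\lfloor f/h\rfloor)$, and this potential can fall by at most $2(1+\Delta/h)$ in total. Averaging over directions with Lemma 1 and summing over steps, we obtain
$$\frac{R_T}{\bar n\lambda^2}\le10^4+\frac{2H}{cT}\Big(1+\frac\Delta h\Big)\le10^4+\frac CT\Big(1+\frac{L_0}\lambda\Big)\Big(1+\frac{L_1\Delta}{\lambda^2}\Big).$$
The hypotheses imply $\lambda\le L_0$ and $\lambda^2\le L_1\Delta$. The last term is thus at most $CL_0L_1\Delta/(T\lambda^3)=C$. ∎

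The condition $L_0^2\le L_1\Delta$ can be met by increasing $\Delta$. If $L_1\Delta>TL_0^2$, the conclusion already follows from $R_T\le L_0^2$.

**Corollary 1.** Consider a closed team in which, given the past, every agent is selected with probability at least $p_{\min}$. Let $\tilde x$ be uniform on $x_0,\dots,x_{T-1}$. Under the hypotheses of Theorem 2, Algorithm 2 satisfies
$$\mathbb E\|\nabla f(\tilde x)\|^2\le\frac{C\bar n}{p_{\min}}\Big(\frac{L_0L_1\Delta}{T}\Big)^{2/3}.$$
Under the hypotheses of Theorem 1, Algorithm 1 satisfies
$$\mathbb E\,\#\{k:\max_i\|\nabla_if(x_k)\|\ge\epsilon\}\le\frac C{p_{\min}}\Big(1+\frac{\bar nL_1\Delta}{\epsilon^2}\Big).$$

*Proof.* Given $x_k$ and the past, $\mathbb E\|\nabla_{i_k}f(x_k)\|^2\ge p_{\min}\|\nabla f(x_k)\|^2$. Likewise, a block of largest gradient norm is selected with probability at least $p_{\min}$. Apply Theorems 2 and 1. ∎

This setting contains the model of [1], where the first bound improves $O(\bar n^3T^{-1/3})$ to $O(\bar nT^{-2/3})$. We do not claim that this rate is optimal for independent random activations.

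## IV. LOWER BOUNDS

All observations in this section are exact, and all runs start at the origin. We first show that the rate in Theorem 2 cannot be improved.

**Theorem 3.** Let $T\ge2$ and $L_0^2\le L_1\Delta\le TL_0^2$. Consider $N=\lfloor T/2\rfloor$ agents with scalar blocks and the publicly known schedule $1,1,2,2,\dots,N,N$. For every algorithm, there are a cost satisfying Assumptions 1 and 2 and an outside agent with $y\in\mathbb R^2$ such that
$$R_T\ge c\Big(\frac{L_0L_1\Delta}{T}\Big)^{2/3}.$$

*Proof.* If $T$ is odd, we ignore the last step. Put $D=L_1\Delta/L_0^2\in[1,T]$. It suffices to prove $R_T\ge c(D/T)^{2/3}$ for a cost that is $C$-Lipschitz and $C$-smooth and has gap at most $CD$. The rescaling $x\mapsto L_0^2f(L_1x/L_0)/(CL_1)$ then gives the theorem.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. We use the two costs
$$f_\phi(x)=6D\sin\frac{y_1}{6D}+\sum_{i=1}^N\chi(y_2-3i)\,\phi(x^i),\qquad\phi\in\{1-\cos,\ \sin\}.$$
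At most one summand is nonzero near any point, so both costs satisfy the required bounds. Both vanish at the origin. Call the first term the *level*. The outside agent opens gate $i$ by setting $y_2=3i$ and closes all gates by setting $y_2=0$.

Let $\omega$ contain all the randomness of the algorithm. At its first activation, agent $i$ chooses a probe $p_i(\omega)$, observes $v$, and moves to a point $z_i(\omega,v)$. These maps are the same for both costs. Define
$$a_i(\omega,v)=|\sin z_i(\omega,v)|,\qquad\beta_i=\frac1D\int_{-4D}^0\mathbb E_\omega a_i(\omega,v)^2\,dv,\qquad\bar\beta=\frac1N\sum_i\beta_i.$$

*Large moves are costly.* Take $\phi=1-\cos$ and draw $b$ uniformly from $[-6D,0]$. Before the first activation of agent $i$, the outside agent sets the level to $b$ and opens gate $i$. The cost becomes $b$. This is not an increase, since $b\le0$ and $\phi\ge0$.

Given $\omega$, the observation $b+1-\cos p_i$ has density $1/(6D)$ throughout $[-4D,0]$. At the second activation of agent $i$, its gradient has magnitude $a_i$. Averaged over $b$,
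$$TR_T\ge N\bar\beta/6. \tag{11}$$

*Small moves are costly.* Take $\phi=\sin$ and an integer $1\le J\le N$. Let $i_1<\dots<i_J$ be the agents with the $J$ smallest values of $\beta_i$. Draw $b$ uniformly from $[-2D,-D]$, and put
$$b_j=b-jD/J,\qquad\hat a_j=a_{i_j}(\omega,\,b_j+\sin p_{i_j}).$$
Given $\omega$, the value $b_j+\sin p_{i_j}$ lies in $[-4D,0]$ and has density at most $1/D$. Hence $\mathbb E\hat a_j^2\le\beta_{i_j}$, and $\sum_j\mathbb E\hat a_j\le J\sqrt{\bar\beta}$.

The outside agent keeps the gates closed, with the following exception. If the cost is at least $b_j$ before the first activation of $i_j$, it sets the level to $b_j$ and opens gate $i_j$. We then call $j$ *served*. After that activation, it closes the gate and sets the level to $b_j-\hat a_j\ge-4D$. Neither change increases the cost.

Each served activation has gradient $\cos0=1$. The index $j=1$ is served, and a served index $j$ is followed by at most $\hat a_jJ/D$ consecutive unserved indices. At least $J-(J/D)\sum_j\hat a_j$ indices are therefore served. Averaged over $b$,
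$$TR_T\ge J\big(1-J\sqrt{\bar\beta}/D\big). \tag{12}$$

Put $J_0=D^{2/3}N^{1/3}$ and $J=\lceil J_0/3\rceil$. Since $1\le D\le3N$, we have $J\le\min(N,J_0)$. If $\bar\beta\ge D^2/(4J_0^2)$, then (11) gives $TR_T\ge J_0/24$. Otherwise, (12) gives $TR_T\ge J_0/6$. In either case, some fixed $b$ attains the bound. ∎

**Remark 2.** The tolerance in Theorem 1 must be given in advance. If one algorithm met that bound for all $\epsilon$, the identity
$$TR_T=\int_0^{L_0}2\epsilon\,\mathbb E\,\#\{k<T:\|\nabla_{i_k}f(x_k)\|\ge\epsilon\}\,d\epsilon$$
would give $R_T=O((\log T)/T)$ for fixed $L_0,L_1,\Delta$ and $\bar n$. This contradicts Theorem 3.

In the rest of this section, $K=L_1\Delta/\epsilon^2$. A standard hidden-direction argument shows that Theorem 1 has the optimal order.

**Theorem 4.** Let $K\ge2$. There are a closed team with blocks of dimension $\bar n$ and a fixed schedule such that every algorithm, even one that communicates, has $\mathbb EM_\epsilon\ge\bar nK/48$ on some cost satisfying Assumption 1.

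*Proof.* Take $N=\lfloor K/2\rfloor$ and $f(x)=\frac{L_1}2\sum_i\|x^i-a_i\|^2$. The $a_i$ are independent and uniform on the sphere of radius $\varrho=2\epsilon/L_1$, so the gap is at most $\Delta$. Activate the agents in order, each $\lceil\bar n/2\rceil$ times, and reveal $a_i$ after the turn of agent $i$.

During that turn, each query reveals one linear functional of $a_i$. Before an activation, let $\Pi$ be the projection onto the orthogonal complement of the directions already queried. Given the observations, $\Pi a_i$ is uniform on a sphere in that complement. Each new direction thus removes, in expectation, a fraction $1/\operatorname{rank}\Pi$ of $\|\Pi a_i\|^2$.

Fewer than $\bar n/2$ directions have been queried, so $\mathbb E\|\Pi a_i\|^2\ge\varrho^2/2$. Since $\|\Pi a_i\|\le\varrho$, it follows that $\|\Pi a_i\|\ge\varrho/2$ with probability at least $1/3$. By conditional symmetry, $\|x^i-a_i\|\ge\|\Pi a_i\|$ with conditional probability at least $1/2$.

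Each activation therefore counts toward $M_\epsilon$ with probability at least $1/6$. There are at least $\bar nK/8$ activations, and averaging over the $a_i$ completes the proof. ∎

Our last result shows that changing the baseline or the step size in (1) cannot give Theorem 1.

**Definition 2.** An algorithm for scalar blocks is an *anonymous monotone rule* if it has two properties.

1. The agents run independent copies of one randomized program, with no access to their indices or to global time. Each copy may be given the restriction of $f$ to its own block at the initial point.
2. For every outcome of an agent's randomness, its position after its first activation is a nondecreasing or a nonincreasing function of the value observed.

Later activations are unrestricted. The class contains the method of [1] with common parameters and its clipped and sign variants. It also contains the blockwise versions of [2], [5] and [6].

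**Theorem 5.** Let $K\ge C$. For every anonymous monotone rule, there are a closed team of $O(K^{3/2})$ agents, a cost satisfying Assumption 1, and an adaptive scheduler such that $\mathbb EM_\epsilon\ge cK^{3/2}$.

*Proof.* By rescaling, it suffices to take $\epsilon=1$ and, for each integer $Q\ge16$, to force $\mathbb EM_1\ge cQ^3$ with a $C$-smooth cost of gap at most $CQ^2$.

The team consists of *drivers* $y_0,\dots,y_Q$ and of agents $z_{jl}$ for $1\le j\le Q$ and $1\le l\le Q^2$. All of them follow the rule. Let $\mathbf y=(y_1,\dots,y_Q)$, and let $\mathbf c_j\in\mathbb R^Q$ have its first $j$ entries equal to $Q$ and the rest zero.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[2/5,\infty)$. The functions $\chi_j(\mathbf y)=\chi(\|\mathbf y-\mathbf c_j\|/Q)$ have disjoint supports that avoid the origin. They satisfy $\|\nabla\chi_j\|\le C_0/Q$ and $\|\nabla^2\chi_j\|\le C_0/Q^2$ for an absolute constant $C_0$.

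Let $\eta(t)=t^2/2$ for $|t|\le1$ and $\eta(t)=|t|-1/2$ otherwise, and put $B=2C_0+1$. Draw $d$ uniformly from $[Q^2,2Q^2]$, and draw independent fair signs $s_{jl}$. Define
$$f=B\eta(y_0-d)+B\sum_{j=1}^Q\eta(y_j-Q)+\sum_{j=1}^Q\chi_j(\mathbf y)Z_j-f_0,\qquad Z_j=\sum_{l=1}^{Q^2}s_{jl}\tanh z_{jl},$$
where $f_0$ is chosen so that $f(0)=0$. We have $|Z_j|\le Q^2$, $\|\nabla Z_j\|\le Q$ and $\|\nabla^2Z_j\|\le1$. Hence $f$ is $C$-smooth with gap at most $CQ^2$.

The scheduler first activates $y_0$ until its derivative has magnitude below $1$. Then, for $j=1,\dots,Q$, it performs two phases.

1. It activates $y_j$ until its derivative has magnitude below $1$.
2. It activates $z_{j1},z_{j2},\dots$ once each, until $|Z_j|\ge Q$ or the group is exhausted.

If a driver runs forever with positive probability, then $\mathbb EM_1=\infty$, so we may exclude this case.

Every $|Z_j|$ stays below $2Q$. The terms $\chi_jZ_j$ thus contribute at most $2C_0$ to a driver's derivative. By the choice of $B$, each driver stops within distance $1$ of its target, which is $d$ or $Q$. While group $j$ runs, it follows that $\|\mathbf y-\mathbf c_j\|\le\sqrt Q\le Q/4$, and so $\chi_j=1$. Every activation in the group therefore counts toward $M_1$. Moreover, the current cost $b$ at each such activation satisfies
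$$[b-1,b+1]\subset I_j(d):=-B(d+jQ)+[-C_1Q,\,C_1Q]$$
for an absolute constant $C_1$.

The initial restriction of $f$ to each $z_{jl}$ is zero. These agents consequently share a first-activation rule that depends on neither $d$ nor the signs. For an outcome $\omega$, let $p_\omega$ be its probe and let $F_\omega(v)$ be the hyperbolic tangent of its new position. The function $F_\omega$ is monotone with values in $[-1,1]$. Let $\nu$ be the average over $\omega$ of the variation measure of $F_\omega$. Its total mass is at most $2$.

The sign $s=s_{jl}$ is independent of everything that happens before $z_{jl}$ is activated. That activation changes $Z_j$ by $sF_\omega(b+s\tanh p_\omega)$. The conditional mean of this increment has magnitude at most
$$\tfrac12\mathbb E_\omega|F_\omega(b+1)-F_\omega(b-1)|\le\nu_j(d):=\nu(I_j(d)).$$
By Fubini's theorem, $\mathbb E_d\,\nu_j(d)\le4C_1/Q$.

Let $\tau_j$ be the number of activations in group $j$. Each increases $Z_j^2$ by at most $1+2Q\nu_j(d)$ in conditional expectation. At the end of the group, $\tau_j+Z_j^2\ge Q^2$. Hence
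$$\mathbb E[\tau_j\mid d]\ge\frac{Q^2}{2+2Q\nu_j(d)}.$$
Jensen's inequality gives $\mathbb E\tau_j\ge Q^2/(2+8C_1)$. Summing over $j$, and fixing $d$ and the signs by averaging, proves the claim. ∎

## V. CONCLUSIONS

We determined what one query per activation can achieve under adversarial asynchrony. For smooth Lipschitz costs with scalar blocks, arbitrary team size and an outside agent that never raises the cost, the optimal mean squared gradient at the active block has order $T^{-2/3}$. For a prescribed tolerance, the optimal worst-case number of nonstationary activations has order $\bar n\epsilon^{-2}$, with or without the outside agent. A periodic response attains this order, and anonymous monotone rules cannot.

Our constants are very large, and we make no claim about practical performance. We have not determined the optimal mean-square rate for closed teams, because Theorem 3 uses the outside agent. The sharp dependence on $\bar n$ in Theorem 2 also remains open.

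## APPENDIX

**Lemma 4.** Let $\zeta$ be uniform on $[-1,1]$, and let $G\ge0$. If $G<3/5$, then $\lfloor2/5+G\zeta\rfloor\le0$. If $G\ge3/5$, then $\mathbb E\lfloor2/5+G\zeta\rfloor\le-1/14$.

*Proof.* The first claim is immediate. Outside a countable set of $z\ge0$, the sum $\lfloor2/5+z\rfloor+\lfloor2/5-z\rfloor$ equals $-1$ if $\{z\}\in(2/5,3/5)$ and $0$ otherwise. The expectation is therefore $-1/2$ times the fraction of $[0,G]$ on which $\{z\}\in(2/5,3/5)$.

This fraction equals $1/3$ at $G=3/5$. Its subsequent local minima occur at $G=j+2/5$ for integers $j\ge1$, where it equals $j/(5j+2)\ge1/7$. ∎

**Lemma 5.** In the setting of Lemma 2, let $g\ge100$. If $F:[-1,1]\to\mathbb R$ has supremum norm and total variation $O(1)$, then
$$\int_{-1}^1F(t)\,\mathbf 1_W(\psi(t))\,dt=\frac15\int_{-1}^1F(t)\,dt+O(1/g).$$

*Proof.* The function $\mathbf 1_W-1/5$ has period $1$ and mean zero, so it has an antiderivative $P$ with $|P|\le1$. The difference of the two terms is
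$$\int_{-1}^1\frac{F(t)}{\psi'(t)}\,\frac{d}{dt}P(\psi(t))\,dt.$$
By (3), the function $F/\psi'$ has supremum norm and total variation $O(1/g)$. Integration by parts proves the claim. ∎

The estimates in (8) follow by taking $F(t)$ equal to $1-|t|$, $\operatorname{sign}(t)(1-|t|)$ and $|t|(1-|t|)$.
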